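\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cO{{\mathcal O}}
\def\cT{{\mathcal T}}
\def\eps{\varepsilon}
\newcommand{\mean}[2]{\langle #1\rangle_{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Slowest Convergence of Irregular Sampling\\ for Lipschitz and H\"older Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression with an $\alpha$-H\"older continuous kernel is known to converge at rate $\alpha/2$ in the fill distance.
We study how far this estimate can be improved on $[0,1]^d$, $d\geq2$, for any prescribed sequence of well distributed sampling points.
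We prove that for every Lipschitz kernel the error in $L^p$, $p<\infty$, is of smaller order than the known bound, and for $p<d$ we determine the gain exactly.
A non-increasing sequence $(\eps_n)$ is a lower bound for the worst case errors of some Lipschitz kernel iff $\sum\eps_n^{2d}<\infty$,
and for the errors of some single target iff $\sum(\eps_n^2/n)^{d/(d+1)}<\infty$.
For $\alpha<1$, and for the maximum norm, we obtain different exact criteria.
\end{abstract}

%==========================================================
\section{Introduction}
%==========================================================
Kernel regression recovers a function $f$ in the reproducing kernel Hilbert space (RKHS) of a kernel $K$
by its interpolant $s_n$ of minimal norm at sampling points $x_1,\ldots,x_n$ (cf.~\cite{Aronszajn,Wendland}).
Iske~\cite{Iske} has analysed this method under very weak hypotheses.
For $\alpha$-H\"older continuous kernels he obtains
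\begin{equation}
\label{equ:iske}
  \|f-s_n\|_\infty\leq C\,h_n^{\alpha/2}\,\|f\|_K ,
\end{equation}
where $h_n$ is the fill distance.
For well distributed points in dimension $d$, this bound is of order $n^{-\alpha/(2d)}$.

\medskip
The exponent in~\eqref{equ:iske} is well understood.
In the maximum norm, it is sharp for the kernels of the Sobolev space $H^{(d+\alpha)/2}$, although these kernels converge much faster in $L^2$
(see~\cite{Wendland,Wenzel} for direct and inverse estimates).
The closest earlier work on whole classes of kernels is by Griebel and Wo\'zniakowski~\cite{GW}.
Under a H\"older-type condition on $K$, they show that $\alpha/(2d)$ is the best exponent for integration and approximation
by algorithms which do not depend on $K$, and that larger exponents are possible if the algorithm, including its points, is adapted to $K$.

\medskip
Here the points are prescribed, and we ask for all lower bounds that the errors can have.
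The answer for Lipschitz kernels is not visible in the exponent.
We prove that their worst case errors $e_{n,p}$ in $L^p$, $1\leq p<d$, always satisfy
\begin{equation}
\label{equ:main}
  \sum_{n=1}^\infty e_{n,p}^{2d}<\infty ,
\end{equation}
whereas~\eqref{equ:iske} only bounds the terms of this series by $C/n$.
An explicit family of kernels shows that~\eqref{equ:main} cannot be improved in any way.
There is no such gain for $\alpha<1$, and none in the maximum norm.
In each of these cases we also find the exact criterion for a single target $f$.

\medskip
The paper is organized as follows.
We collect basic facts (in Section~\ref{sec:features}) and state the problem (in Section~\ref{sec:problem}).
We then construct slowly convergent examples (in Section~\ref{sec:slow})
and prove the improved estimate for Lipschitz kernels (in Section~\ref{sec:fast}), which is the main part of the work.
Both sides are combined in Theorems~\ref{thm:lip} and~\ref{thm:hol} (in Section~\ref{sec:exact}).

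%==========================================================
\section{Three Basic Features of H\"older Kernels}
\label{sec:features}
%==========================================================
Throughout, $\Omega=[0,1]^d$ with $d\geq2$, and $|\cdot|$ is the Euclidean norm.
A {\em kernel} is a symmetric function $K:\Omega\times\Omega\to\R$ whose matrices at pairwise distinct points are positive definite.
We write $K_x=K(x,\cdot)$, and $\cH_K$ for the RKHS of $K$, with inner product $(\cdot,\cdot)_K$.

\begin{definition}
A kernel $K$ is {\em $\alpha$-H\"older}, for $\alpha\in(0,1]$, if there is $L>0$ with
$$
  |K(x,y)-K(x',y)|\leq L\,|x-x'|^\alpha\qquad\mbox{for all }x,x',y\in\Omega .
$$
For $\alpha=1$ we call $K$ a {\em Lipschitz kernel}, and we call it {\em normalized} if $L=1$ is admissible.
\end{definition}

On the cube, this is equivalent to the local condition in~\cite{Iske}, taken with uniform constants.

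\medskip
{\bf Feature 1:}
We have $\|K_x-K_y\|_K^2=K(x,x)-2K(x,y)+K(y,y)$, so that
\begin{equation}
\label{equ:diag}
  \|K_x-K_y\|_K^2\leq2L\,|x-y|^\alpha .
\end{equation}
Hence $|u(x)-u(y)|\leq\sqrt{2L}\,|x-y|^{\alpha/2}$ whenever $\|u\|_K\leq1$ (cf.~\cite{Fiedler,Iske}).
For a finite signed measure $\mu$, the function $K_\mu=\int K_x\,d\mu(x)\in\cH_K$ represents integration against $\mu$.
If $K$ is normalized, then the Lipschitz constant of $K_\mu$ is at most the total variation of $\mu$.

\medskip
{\bf Feature 2:}
Interpolation on a finite set $Y$ is the orthogonal projection onto ${\rm span}\{K_y:y\in Y\}$.
The orthogonal complement of this space consists of the functions in $\cH_K$ which vanish on $Y$.

\medskip
{\bf Feature 3:}
If $K(x,y)=(F(x),F(y))$ for a map $F$ into a Hilbert space, then each function $x\mapsto(v,F(x))$ lies in $\cH_K$ and has norm at most $\|v\|$
(cf.~\cite[Theorem~4.21]{SC}).
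In particular, if $K=K_1+K_2$ with positive semidefinite summands, then $\|u_1+u_2\|_K^2\leq\|u_1\|_{K_1}^2+\|u_2\|_{K_2}^2$.

%==========================================================
\section{Problem Formulation and Notations}
\label{sec:problem}
%==========================================================
Fix a sequence $X=(x_n)_{n\in\N}$ of pairwise distinct points in $\Omega$.
Let $s_n$ be the interpolant to $f\in\cH_K$ on $X_n=\{x_1,\ldots,x_n\}$, and let $h_n=\max_{y\in\Omega}{\rm dist}(y,X_n)$.
We say that $X$ is {\em well distributed} if $h_n=\cO(n^{-1/d})$, which is the best possible order.
We say that $X$ is {\em separated} if there is $\gamma>0$ with $|x_i-x_j|\geq\gamma n^{-1/d}$ for all $i<j\leq n$.

For $1\leq p\leq\infty$, the worst case error in $L^p(\Omega)$ is, by Feature~2,
$$
  e_{n,p}:=\sup_{\|f\|_K\leq1}\|f-s_n\|_p=\sup\left\{\|u\|_p:\|u\|_K\leq1,\ u|_{X_n}=0\right\}.
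$$
For a probability measure $\mu$ on $\Omega$ we also use the quadrature error
$$
  \rho_n(\mu):=\sup\left\{\int u\,d\mu:\|u\|_K\leq1,\ u|_{X_n}=0\right\}.
$$
Both are non-increasing in $n$.
We always have $\rho_n(\mu)\leq e_{n,\infty}$, and for the Lebesgue measure we have $\rho_n(\mu)\leq e_{n,p}$ for all $p$.

\medskip
{\bf Problem Formulation:}
Let $X$, $\alpha$ and $p$ be given, and let $\eps=(\eps_n)_{n\in\N}$ always denote a non-increasing sequence of non-negative numbers. We call $\eps$
\begin{itemize}
\item a {\em worst case lower bound}, if some $\alpha$-H\"older kernel satisfies $e_{n,p}\geq\eps_n$ for all $n$;
\item an {\em individual lower bound}, if some $\alpha$-H\"older kernel $K$ and some $f\in\cH_K$ satisfy $\|f-s_n\|_p\geq\eps_n$ for all $n$.
\end{itemize}
The task is to characterize these two classes of sequences.

\medskip
We let $n_k:=2^{kd}$ and $\hat\eps_k:=2^{k\alpha/2}\eps_{n_k}$, for $k\geq0$. Since $\eps$ is monotone,
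\begin{equation}
\label{equ:cond}
  \hat\eps\in\ell^q\quad\Longleftrightarrow\quad\sum_{n=1}^\infty\frac1n\left(n^{\alpha/(2d)}\eps_n\right)^q<\infty
  \qquad\mbox{for }q<\infty,
\end{equation}
and $\hat\eps\in\ell^\infty$ iff $\eps_n=\cO(n^{-\alpha/(2d)})$.

%==========================================================
\section{Slow Convergence of Kernel Regression}
\label{sec:slow}
%==========================================================

\subsection{Construction of the Kernels}

\begin{proposition}
\label{pro:kernels}
Let $\hat\eps\in\ell^r$. In each of the following cases there is an $\alpha$-H\"older kernel with $\rho_n(\mu)\geq\eps_n$ for all $n$.
\begin{itemize}
\item[(a)] $\alpha=1$, $r=2d$, and $\mu$ is the Lebesgue measure.
\item[(b)] $\alpha<1$, $r=\infty$, and $\mu$ is the Lebesgue measure.
\item[(c)] $\alpha=1$, $r=\infty$, $X$ is separated, and $\mu$ is a suitable Dirac measure.
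\end{itemize}
\end{proposition}

\begin{proof}
It suffices to obtain $\rho_n(\mu)\geq c\,\eps_n$ for some $c>0$, since we may multiply the kernel by $c^{-2}$.
For a Lipschitz function $\zeta:\Omega\to[0,\infty)$ let
\begin{equation}
\label{equ:kernel}
  K(x,y):=e^{-|x-y|}+1+\min\{\zeta(x),\zeta(y)\}.
\end{equation}
The first term is positive definite, and the last term is the inner product of $1_{[0,\zeta(x)]}$ and $1_{[0,\zeta(y)]}$ in $L^2(\R)$.
So $K$ is a Lipschitz kernel.
For $0<T\leq1$, Feature~3 shows that $(T-\zeta)_+=T-\min\{\zeta,T\}$ has squared norm at most $T^2+T\leq2T$.
Therefore, the non-negative function $u_T:=(T-\zeta)_+/\sqrt{2T}$ satisfies
$$
  \|u_T\|_K\leq1,\qquad u_T=0\ \mbox{ on }\{\zeta\geq T\},\qquad u_T=\sqrt{T/2}\ \mbox{ on }\{\zeta=0\}.
$$

(a) By~\eqref{equ:cond} we have $\sum\eps_n^{2d}<\infty$.
Let $T_n=\theta\eps_n^2$, with $\theta>0$ so small that $\sum(2T_n)^d\leq1/2$, and let
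$$
  \zeta(x):=\sup_{n\in\N}\,\left(T_n-|x-x_n|\right)_+ .
$$
Then $\zeta\geq T_n$ on $X_n$, and $\zeta$ vanishes on a set of volume at least $1/2$.
Using $u_{T_n}$ when $T_n>0$, we get $\rho_n(\mu)\geq\sqrt{T_n/8}$.

\medskip
(b) Let $T_k=2^{-k-2}$, $\chi_k(x)=\min\{1,{\rm dist}(x,X_{n_k})/T_k\}$, and
\begin{equation}
\label{equ:kernel2}
  K(x,y):=e^{-|x-y|}+\sum_{k\geq0}T_k^\alpha\,\chi_k(x)\chi_k(y).
\end{equation}
This kernel is $\alpha$-H\"older, because $\sum_kT_k^\alpha\min\{1,t/T_k\}=\cO(t^\alpha)$ for $\alpha<1$.
The function $T_k^{\alpha/2}\chi_k$ has norm at most one and vanishes on $X_{n_k}$.
Moreover, $\chi_k=1$ outside a set of volume at most $n_k(2T_k)^d\leq1/2$.
Hence $\rho_{n_k}(\mu)\geq T_k^{\alpha/2}/2$, and so $\rho_n(\mu)\geq c\,n^{-\alpha/(2d)}$ by monotonicity.

\medskip
(c) Fix $\theta\in(0,1]$ with $(\sqrt d+1)\theta<\gamma$.
We choose nested closed cubes $W_k\subset\Omega$ of side $\theta3^{-k}$, starting with any $W_0$.
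Consider two opposite corner subcubes of $W_k$ of side $\theta3^{-k-1}$.
One of them has distance at least $\theta3^{-k}/6$ from $X_{3^{kd}}$,
for otherwise $X_{3^{kd}}$ would contain two distinct points at distance less than $\gamma3^{-k}$. Let this one be $W_{k+1}$.
The common point $y$ of all $W_k$ satisfies ${\rm dist}(y,X_n)\geq T_n:=\theta n^{-1/d}/18$ for all $n$.
With $\zeta(x)=|x-y|$ in~\eqref{equ:kernel} and the Dirac measure $\mu$ at $y$, we get $\rho_n(\mu)\geq\sqrt{T_n/2}$.
\end{proof}

\begin{remark}
\label{rem:diag}
For $\alpha=1$, the kernel~\eqref{equ:kernel2} still satisfies~\eqref{equ:diag} for some $L$, since $\sum_kT_k\min\{1,t^2/T_k^2\}=\cO(t)$,
and it still has $e_{n,1}\geq c\,n^{-1/(2d)}$.
So~\eqref{equ:main} cannot be deduced from~\eqref{equ:diag}, which is the only regularity needed for~\eqref{equ:iske}.
\end{remark}

\subsection{Construction of the Target Functions}

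Passing from the worst case to a single target is a classical theme (cf.~\cite{Karvonen} for kernel methods).
We need the following quantitative form.

\begin{proposition}
\label{pro:targets}
In each case of Proposition~\ref{pro:kernels}, let $1/q=1/2+1/r$.
If $\hat\eps\in\ell^q$, then there are an $\alpha$-H\"older kernel $K$ and $f\in\cH_K$ with $\int(f-s_n)\,d\mu\geq\eps_n$ for all $n$.
\end{proposition}

\begin{proof}
We have $\hat\eps_k\leq\lambda_ky_k$ with positive sequences $\lambda\in\ell^2$ and $y\in\ell^r$.
Replacing $y_k$ by $\sum_j2^{-\alpha|j-k|/4}y_j$, we may assume that $\tau_k:=2^{-k\alpha/2}y_k$ satisfies $\tau_{k+1}\leq2^{-\alpha/4}\tau_k$.
Apply Proposition~\ref{pro:kernels} to the sequence which equals $\tau_0$ for $n=1$ and $\tau_k$ for $n_k<n\leq n_{k+1}$.
This gives a kernel with $\rho_{n_{k+1}}\geq\tau_k$, where $\rho_n=\rho_n(\mu)$.

Let $v_n$ be the difference between $K_\mu$ and its interpolant on $X_n$.
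By Feature~2, $(v_m,v_n)_K=\rho_n^2$ for $m\leq n$, and $\int(f-s_n)\,d\mu=(f,v_n)_K$ for all $f\in\cH_K$.
The functions $f_k:=\tau_k\,v_{n_{k+1}}/\rho_{n_{k+1}}^2$ satisfy
$$
  0\leq(f_j,f_k)_K=\tau_j\tau_k/\rho_{n_{j+1}}^2\leq\tau_k/\tau_j\leq2^{-\alpha(k-j)/4}\qquad\mbox{for }j\leq k.
$$
So their Gram matrix is bounded on $\ell^2$, and $f:=\sum_k\lambda_kf_k$ converges in $\cH_K$.
All products $(f_j,v_n)_K$ are non-negative. For $n_k\leq n\leq n_{k+1}$ we conclude
$(f,v_n)_K\geq\lambda_k(f_k,v_n)_K=\lambda_k\tau_k\geq\eps_{n_k}\geq\eps_n$.
\end{proof}

%==========================================================
\section{Improved Convergence for Lipschitz Kernels}
\label{sec:fast}
%==========================================================
The example in Proposition~\ref{pro:kernels}(a) puts a cone of radius about $\eps_n^2$ on $x_n$, and it needs the bases of these cones to have finite total volume.
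We now show that every Lipschitz kernel is subject to such a volume constraint.
In this section, $K$ is normalized, and $c,C>0$ denote constants which depend only on $d$ and on the exponents $p,r$, where these occur.

\subsection{Reduction to Local Oscillations}

Let $\cD_k$ be the set of closed dyadic cubes in $\Omega$ of {\em level} $k$, i.e., of side $2^{-k}$.
We ignore the null set formed by their boundaries when we speak of the cube containing a variable point $x$.
We write $\ell(R)$ for the side of a cube $R$ and $\mean{u}{R}$ for the mean value of $u$ over $R$.

A {\em marking} assigns a point $z_Q\in Q$ to every dyadic cube $Q$.
Given a marking, let $I_ku$ be the step function with value $u(z_Q)$ on $Q\in\cD_k$, and let
$$
  b_{k,p}:=2^{k/2}\sup_{\|u\|_K\leq1}\|u-I_ku\|_p .
$$
Feature~1 gives $b_{k,p}\leq C$. Our aim is to bound $(b_{k,p})_k$ in $\ell^r$.

For each $Q\in\cD_k$ fix cubes $Q=Q^0\supset Q^1\supset\ldots$ with $z_Q\in Q^l\in\cD_{k+l}$.
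Let $P_R$ be the orthogonal projection of $L^2(R)$ onto the affine functions.
As in~\cite{Dorronsoro}, we measure the local deviation from affine functions, by letting
$$
  \beta_R(u):=\frac{\mean{|u-P_Ru|}{R}}{\sqrt{\ell(R)}}
  \qquad\mbox{and}\qquad
  a_{k,l}:=\sup_{\|u\|_K\leq1}\ 2^{-kd}\sum_{Q\in\cD_k}\beta_{Q^l}(u).
$$
By Feature~1, $\beta_R(u)\leq C$ for $\|u\|_K\leq1$, and so $a_{k,l}\leq C$.

\begin{lemma}
\label{lem:osc}
For $1\leq p<\infty$ and $k\geq0$ we have
$$
  b_{k,p}\leq C\Big(2^{-k/2}+\sum_{j\geq0}2^{-|j-k|/2}a_{j,0}^{1/p}+\sum_{l\geq0}2^{-l/2}a_{k,l}^{1/p}\Big).
$$
\end{lemma}

\begin{proof}
Let $\|u\|_K\leq1$. If $R'$ is a dyadic child of $R$, then $P_{R'}u-P_Ru=P_{R'}(u-P_Ru)$.
All norms on the affine functions are equivalent, so by scaling
$$
  \sup_{R'}|P_{R'}u-P_Ru|+\ell(R)\,|\nabla P_{R'}u-\nabla P_Ru|\leq C\sqrt{\ell(R)}\,\beta_R(u).
$$
Moreover, $|\nabla P_\Omega u|\leq C$, and $P_Ru(y)\to u(y)$ as $R$ shrinks to $y$.
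For $x\in Q\in\cD_k$ write
$$
  u(x)-u(z_Q)=(u-P_Qu)(x)+\nabla P_Qu\cdot(x-z_Q)-(u-P_Qu)(z_Q).
$$
Let $Q_j(x)\in\cD_j$ contain $x$.
We telescope the first term along $Q_j(x)$, $j\geq k$, the second along $Q_j(x)$, $j\leq k$, and the third along $Q^l$, $l\geq0$. This gives
$$
  2^{k/2}|u(x)-u(z_Q)|\leq C\Big(2^{-k/2}+\sum_{j\geq0}2^{-|j-k|/2}\beta_{Q_j(x)}(u)+\sum_{l\geq0}2^{-l/2}\beta_{Q^l}(u)\Big).
$$
Now take $L^p$ norms and use $\beta_R(u)^p\leq C\beta_R(u)$.
\end{proof}

\subsection{An Inequality for Sparse Random Signs}

The next lemma is a variant of Pisier's logarithmic bound for the Rademacher projection~\cite[Chapter~2]{Pisier}.
The idea of treating sparse variables by Markov's inequality comes from the polynomial method in complexity theory~\cite{NS,Razborov}.

Let $\omega=(\omega_1,\ldots,\omega_J)$ have independent entries in $\{0,\pm1\}$, where
\begin{equation}
\label{equ:law}
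  \Pr(\omega_i=1)=\Pr(\omega_i=-1)=\delta_i/2,\qquad0<\delta_i\leq1 .
\end{equation}
For a function $\Phi$ of $\omega$ we let $\Delta_i\Phi:=\E[\Phi\,|\,\omega_{\leq i}]-\E[\Phi\,|\,\omega_{<i}]$.

\begin{lemma}
\label{lem:signs}
Let $\Phi,\Psi$ map the support of $\omega$ into a real Hilbert space, with $|(\Psi(v),\Phi(v'))|\leq1$ for all $v,v'$. Then
$$
  \Big|\sum_{i=1}^J\frac{(\E[\omega_i\Psi],\E[\omega_i\Phi])}{\delta_i}\Big|\leq C\log^2(2+B),
$$
where $B:=\sum_{i=1}^J\left(\E\|\Delta_i\Psi\|^2\;\E\|\Delta_i\Phi\|^2\right)^{1/2}$.
\end{lemma}

\begin{proof}
The functions of $\omega_i$ have an orthonormal basis consisting of $1$, the odd function $\omega_i/\sqrt{\delta_i}$ and, if $\delta_i<1$, one more even function.
Expand $\Phi=\sum_\chi\Phi_\chi\chi$ and $\Psi=\sum_\chi\Psi_\chi\chi$ in the product basis.
Let $|\chi|$ be the number of non-constant factors of $\chi$, and $o(\chi)$ the number of odd factors.

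For $t\in[0,1]$ and $\sigma=\pm1$, let $\omega_i'$ equal $\sigma\omega_i$ with probability $t$, and let it be an independent copy of $\omega_i$ otherwise,
independently for each $i$. Then the polynomial
$$
  F_\sigma(t):=\E\,(\Psi(\omega'),\Phi(\omega))=\sum_\chi t^{|\chi|}\sigma^{o(\chi)}(\Psi_\chi,\Phi_\chi)
$$
is bounded by one on $[0,1]$.
Grouping the $\chi\neq1$ by their last non-constant factor, we get $\sum_{\chi\neq1}|(\Psi_\chi,\Phi_\chi)|\leq B$ from the Cauchy-Schwarz inequality.
So the truncation of $F_\sigma$ to degree $D=\lceil\log_2(2+B)\rceil$ is bounded by $2$ on $[0,1/2]$.
Markov's inequality states that a polynomial of degree at most $D$, which is bounded by $A$ on an interval of length $\lambda$,
has its derivative bounded by $2AD^2/\lambda$ there.
Thus $|F_\sigma'(0)|\leq8D^2$. The sum in the lemma equals $(F_1'(0)-F_{-1}'(0))/2$.
\end{proof}

\subsection{The Volume Constraint}

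Fix $N\in\N$, and let
$$
  M:=\sup\Big(\sum_{k=0}^Nb_{k,1}^{2d}\Big)^{1/(2d)}<\infty ,
$$
where the supremum is over all normalized kernels and all markings.
We will bound $M$ by a power of its own logarithm.

The number $M$ also controls the errors on subcubes. For $R\in\cD_j$ let
$$
  b_k(R):=2^{k/2}\sup_{\|u\|_K\leq1}\mean{|u-I_ku|}{R}\quad\mbox{for }k\geq j,\qquad b_k(R):=0\quad\mbox{for }k<j.
$$
Let $A:\Omega\to R$ be the natural affine bijection. The kernel $2^jK(Ax,Ay)$ is normalized, and by Feature~3 its unit ball contains $2^{j/2}u\circ A$ whenever $\|u\|_K\leq1$. Hence
\begin{equation}
\label{equ:local}
  \sum_{k=0}^Nb_k(R)^{2d}\leq M^{2d}\qquad\mbox{for every dyadic cube }R.
\end{equation}

Note that $2^{-dl}$ is the total volume of the cubes $Q^l$, $Q\in\cD_k$.

\begin{lemma}
\label{lem:volume}
Let $0<a\leq1$ and $S\subset\{0,\ldots,N\}$. For each $k\in S$ let $l(k)\geq0$ be an integer with $a_{k,l(k)}>a$. Then
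$$
  \sum_{k\in S}2^{-d\,l(k)}\leq\frac{C}{a^2}\,\log^3\frac{2+M}{a}.
$$
\end{lemma}

\begin{proof}
Let $\kappa=\lceil\log_2(C_1/a^2)\rceil$, where $C_1\geq2$ is large and depends only on $d$.
We split $S$ into its residue classes modulo $2\kappa$. Let $k_1<\ldots<k_J$ be one class, and put
$$
  l_i=l(k_i),\qquad\delta_i=2^{-dl_i},\qquad w_i=2^{-k_i-l_i},\qquad m=\delta_1+\ldots+\delta_J .
$$
It suffices to prove
\begin{equation}
\label{equ:goal}
  a^2m\leq C\log^2\frac{2+M}{a}.
\end{equation}
Let $\cT_i=\{Q^{l_i}:Q\in\cD_{k_i}\}$. The cubes $R\in\cT_i$ have side $w_i$, and their dyadic subcubes of side $2^{-\kappa}w_i$ will be called {\em cells}.
A {\em test function} on $R$ is a function which is constant on cells, has mean zero, and is bounded by one.

\medskip
{\bf Step 1: Large oscillation gives a large gradient.}
Fix $i$. We find test functions $g_{R,0},\ldots,g_{R,d}$ on each $R\in\cT_i$, such that
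$$
  \varphi_i:=2^{-k_id}\sum_{R\in\cT_i}\frac1{w_i^d}\int_Rg_{R,0}(x)K_x\,dx,
  \qquad
  \Lambda_{i,\nu}(F):=2^{-k_id}\sum_{R\in\cT_i}\mean{g_{R,\nu}\,\partial_\nu F}{R}
$$
satisfy
\begin{equation}
\label{equ:grad}
  \sum_{\nu=1}^d\Lambda_{i,\nu}(\varphi_i)\geq c\,a^2 .
\end{equation}
Here $\varphi_i$ is $1$-Lipschitz by Feature~1.

Choose $\|u\|_K\leq1$ with $2^{-k_id}\sum_{R\in\cT_i}\beta_R(u)>a$.
On $R$ let $g=c\,({\rm id}-P_R)\,{\rm sign}(u-P_Ru)$, with $c$ so small that $|g|\leq1$.
Then $g$ is orthogonal to the affine functions, and $\mean{gu}{R}=c\sqrt{w_i}\,\beta_R(u)$.
Let $g_{R,0}$ be obtained by averaging $g$ over each cell.
By Feature~1, this changes $\mean{gu}{R}$ by at most $C\sqrt{2^{-\kappa}w_i}$. So, for large $C_1$,
\begin{equation}
\label{equ:phi}
  \|\varphi_i\|_K\geq(u,\varphi_i)_K\geq c\,a\sqrt{w_i}.
\end{equation}

Now rescale $R$ to the unit cube.
Let $G_\nu$ be the average of $g_{R,0}$ over its first $\nu$ variables, so that $G_0=g_{R,0}$ and $G_d=0$.
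For $1\leq\nu\leq d$, let $V_\nu$ be the primitive of $G_\nu-G_{\nu-1}$ in the $\nu$-th variable which vanishes when this variable is $0$.
It also vanishes when this variable is $1$. Hence $|V_\nu|\leq1$, and integration by parts gives
$$
  \int g_{R,0}\,F=\sum_{\nu=1}^d\int V_\nu\,\partial_\nu F\qquad\mbox{for all Lipschitz functions }F.
$$
Take for $F$ the $\nu$-th coordinate, to which $g$ is orthogonal. This shows $|\int V_\nu|\leq2^{-\kappa}$.
Moreover, $V_\nu$ varies by at most $2^{1-\kappa}$ on each cell.
Let $g_{R,\nu}$ be obtained by averaging $(V_\nu-\int V_\nu)/2$ over each cell.
This is a test function, and $|V_\nu-2g_{R,\nu}|\leq3\cdot2^{-\kappa}$.
Scaling back and taking $F=\varphi_i$, we find
$$
  \|\varphi_i\|_K^2=2^{-k_id}\sum_{R\in\cT_i}\mean{g_{R,0}\,\varphi_i}{R}
  \leq w_i\Big(2\sum_{\nu=1}^d\Lambda_{i,\nu}(\varphi_i)+3d\,2^{-\kappa}\Big).
$$
With~\eqref{equ:phi}, this proves~\eqref{equ:grad} for large $C_1$.

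\medskip
{\bf Step 2: Encoding the scales by independent signs.}
Fix $\nu\in\{0,\ldots,d\}$, and let $x$ be uniformly distributed in $\Omega$.
In rounds $i=1,\ldots,J$ we define dyadic cubes $\Omega=R_0\supset R_1\supset\ldots\supset R_J$ containing $x$, and variables $\omega_i\in\{0,\pm1\}$.
Every random draw uses fresh independent randomness.

If $R_{i-1}$ has level greater than $k_i$, then round $i$ is {\em skipped}: we let $R_i=R_{i-1}$ and draw $\omega_i$ from the law~\eqref{equ:law}.
Otherwise, let $Q\in\cD_{k_i}$ contain $x$, and let $R=Q^{l_i}$.
\begin{itemize}
\item If $x\notin R$, let $R_i$ be the largest dyadic cube which contains $x$ and does not contain $R$. Let $\omega_i=0$.
\item If $x\in R$, let $R_i$ be the cell containing $x$. Draw $\omega_i=\pm1$ with probabilities $(1\pm g_{R,\nu}(x))/2$.
\end{itemize}
Let $\cG_i$ be the $\sigma$-algebra generated by $R_j$ and $\omega_j$, $j\leq i$.
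Round $i$ only reveals which member of a finite dyadic partition of $R_{i-1}$ contains $x$.
So, given $\cG_i$, the point $x$ is uniformly distributed in $R_i$.
In a round that is not skipped, $\omega_i$ has the law~\eqref{equ:law} given $\cG_{i-1}$ and $Q$, because $g_{R,\nu}$ has mean zero.
Hence $\omega_i$ is independent of $\cG_{i-1}$, and $\omega$ has independent entries with law~\eqref{equ:law}, for every $\nu$.

The event $A_i$ that round $i$ is not skipped is a union of cubes of $\cD_{k_i}$, and it does not depend on $\nu$.
If round $i$ is skipped, then some round $j<i$ has produced a cube of level greater than $k_i$.
This forces $x\in Q^{k_i-k_j-\kappa}$ for some $Q\in\cD_{k_j}$. Since $k_i-k_j\geq2\kappa(i-j)$,
\begin{equation}
\label{equ:skip}
  1-\Pr(A_i)\leq\sum_{j<i}2^{-d(k_i-k_j-\kappa)}\leq2^{1-\kappa}.
\end{equation}

For a dyadic cube $R$, let $\psi_0(R)\in\cH_K$ be the mean of $K_y$ over $y\in R$.
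For $\nu\geq1$, let $\psi_\nu(R)$ be the difference between the means of $K_y$ over the upper and the lower face of $R$ in direction $\nu$, divided by $\ell(R)$.
For $\nu\geq1$ and Lipschitz functions $F\in\cH_K$ we then have
\begin{equation}
\label{equ:psi}
  (\psi_\nu(R),F)_K=\mean{\partial_\nu F}{R}\qquad\mbox{and}\qquad\|\psi_\nu(R)\|_K^2\leq2/\ell(R).
\end{equation}
Each $\psi_\nu(R)$, $\nu\geq0$, is the mean of $\psi_\nu$ over the children of $R$. So $\psi_\nu(R_i)$ is a martingale with respect to $\cG_i$.
Using the construction with index $\nu$, we define
$$
  \Psi_\nu(v):=\E[\psi_\nu(R_J)\,|\,\omega=v]\in\cH_K .
$$
Each function $\Psi_0(v')$ is $1$-Lipschitz. By~\eqref{equ:psi}, $|(\Psi_\nu(v),\Psi_0(v'))_K|\leq1$ for $\nu\geq1$ and all $v,v'$.

By construction, $\E[\omega_i\Psi_0]/\delta_i$ is obtained from $\varphi_i$ by omitting the terms with $R\not\subset A_i$.
For $\nu\geq1$, the functional $F\mapsto(\E[\omega_i\Psi_\nu],F)_K/\delta_i$ on Lipschitz functions $F\in\cH_K$ is obtained from $\Lambda_{i,\nu}$ in the same way.
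By~\eqref{equ:skip} and Feature~1, each of these two omissions changes $\Lambda_{i,\nu}(\varphi_i)$ by at most $2^{1-\kappa}$.
For large $C_1$, which we now fix, \eqref{equ:grad} yields
$$
  \sum_{\nu=1}^d\frac{(\E[\omega_i\Psi_\nu],\E[\omega_i\Psi_0])_K}{\delta_i}\geq c\,a^2\delta_i .
$$
We sum over $i$ and apply Lemma~\ref{lem:signs} to obtain
\begin{equation}
\label{equ:mB}
  a^2m\leq C\log^2(2+B),\qquad
  B:=\max_{\nu\geq1}\sum_i\left(\E\|\Delta_i\Psi_\nu\|_K^2\;\E\|\Delta_i\Psi_0\|_K^2\right)^{1/2}.
\end{equation}

\medskip
{\bf Step 3: The martingale differences.}
Since $\omega_i$ is independent of $\cG_{i-1}$,
$$
  \Delta_i\Psi_\nu=\E[\psi_\nu(R_i)-\psi_\nu(R_{i-1})\,|\,\omega_{\leq i}].
$$
For fixed $\omega_{<i}$, let $D^+,D^-,D^0$ be the values of this expression at $\omega_i=1,-1,0$.
If $\delta_i=1$, then $D^0$ does not occur. Otherwise $\delta_i\leq1/2$ and $(1-\delta_i)D^0=-\delta_i(D^++D^-)/2$. In both cases
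\begin{equation}
\label{equ:var}
  \E\|\Delta_i\Psi_\nu\|_K^2\leq2\delta_i\,\E\max_\pm\|D^\pm\|_K^2 .
\end{equation}

Either $R_i=R_{i-1}$, or both cubes have side at least $2^{-\kappa}w_i$.
So, for $\nu\geq1$, \eqref{equ:psi} gives $\|D^\pm\|_K^2\leq C\,2^\kappa/w_i$.

From now on let $\nu=0$. Define the $\cG_{i-1}$-measurable element $\xi_i\in\cH_K$ by
\begin{equation}
\label{equ:xi}
  (\xi_i,u)_K=1_{A_i}\,\mean{I_{k_i}u-u}{R_{i-1}}\qquad\mbox{for }u\in\cH_K ,
\end{equation}
and let $\eta_i:=2^{k_i/2}\,\|\E[\xi_i\,|\,\omega_{<i}]\|_K$.
Condition on $\cG_{i-1}$ and on one of the values $\omega_i=\pm1$.
On $A_i$, the cube $Q\in\cD_{k_i}$ containing $x$ is then still uniformly distributed among those in $R_{i-1}$, and $|x-z_Q|\leq\sqrt d\,w_i$.
By~\eqref{equ:diag}, the conditional mean of $\psi_0(R_i)-\psi_0(R_{i-1})$ is therefore within $C\sqrt{w_i}$ of $\xi_i$. Outside $A_i$ both vanish.
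Using again that $\omega_i$ is independent of $\cG_{i-1}$, we get $\|D^\pm\|_K\leq C\sqrt{w_i}+2^{-k_i/2}\eta_i$.

We insert both bounds into~\eqref{equ:var}. Since $\delta_i2^{l_i/2}=\delta_i^{1-1/(2d)}$, H\"older's inequality gives
\begin{equation}
\label{equ:B}
  B\leq C\,2^{\kappa/2}\sum_i\delta_i\Big(1+2^{l_i/2}(\E\eta_i^2)^{1/2}\Big)
  \leq\frac Ca\Big(m+m^{1-\frac1{2d}}\Big(\sum_i\E\eta_i^{2d}\Big)^{\frac1{2d}}\Big).
\end{equation}

\medskip
{\bf Step 4: Bounding $\eta_i$ in terms of $M$.}
Call $j\in\{0,\ldots,J\}$ a {\em checkpoint} if $j=0$ or $\lfloor2(\delta_1+\ldots+\delta_j)\rfloor>\lfloor2(\delta_1+\ldots+\delta_{j-1})\rfloor$.
Call $j$ a {\em restart} if it is a checkpoint or $\omega_j\neq0$.
There are at most $2m+1$ checkpoints, so the expected number of restarts is at most $3m+1$.

Fix $j<i$, and consider the event that $j$ is the last restart before $i$.
This is possible only if no checkpoint lies strictly between $j$ and $i$, and then $\delta_{j+1}+\ldots+\delta_{i-1}<1/2$.
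So $Z=\{\omega_{j+1}=\ldots=\omega_{i-1}=0\}$ has probability at least $1/2$, and it is independent of $\cG_j$.
On the event under consideration, $Z$ holds, and
$$
  \E[\xi_i\,|\,\omega_{<i}]=\frac1{\Pr(Z)}\,\E\big[\,\E[1_Z\,\xi_i\,|\,\cG_j]\;\big|\;\omega_{\leq j}\big].
$$
For $\|u\|_K\leq1$, \eqref{equ:xi} shows
$$
  \big|(\E[1_Z\,\xi_i\,|\,\cG_j],u)_K\big|\leq\E\big[1_{A_i}\,|u-I_{k_i}u|(x)\;\big|\;\cG_j\big]\leq2^{-k_i/2}\,b_{k_i}(R_j).
$$
This includes the case where $R_j$ has level greater than $k_i$, as round $i$ is then skipped.
Thus $\eta_i\leq2\,\E[b_{k_i}(R_j)\,|\,\omega_{\leq j}]$ whenever $j$ is the last restart before $i$.
Whether $j$ is a restart is determined by $\omega_{\leq j}$. By Jensen's inequality and~\eqref{equ:local},
$$
  \sum_i\E\eta_i^{2d}\leq2^{2d}\sum_j\E\Big[1_{\{j\text{ is a restart}\}}\sum_{i>j}b_{k_i}(R_j)^{2d}\Big]\leq(2M)^{2d}(3m+1).
$$

Now~\eqref{equ:B} gives $B\leq C(1+M)(1+m)/a$.
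Let $y=a^2m$ and $\lambda=\log((2+M)/a)\geq\log2$.
Since $1+m\leq(1+y)/a^2$, \eqref{equ:mB} implies $y\leq C(\lambda+\log(1+y))^2$.
Hence $y\leq C\lambda^2$, which is~\eqref{equ:goal}.
\end{proof}

\subsection{Summability of the Errors}

\begin{proposition}
\label{pro:sum}
Let $1\leq p<\infty$, and let $r<\infty$ satisfy $r\geq2d$ and $r>2p$.
Then $\sum_{k\geq0}b_{k,p}^r\leq C$ for every normalized kernel and every marking.
\end{proposition}

\begin{proof}
Fix $N$, and let $\|\cdot\|_{r,N}$ be the $\ell^r$ norm over $0\leq k\leq N$.
Put $t_k=\sum_l2^{-l/2}a_{k,l}^{1/p}$.
We use $a_{j,0}^{1/p}\leq t_j$ for $j\leq N$, and $a_{j,0}\leq C$ for $j>N$, in Lemma~\ref{lem:osc}.
By Young's inequality, $\|(b_{k,p})_k\|_{r,N}\leq C(1+\|t\|_{r,N})$.

For $i\geq0$, let $l(k,i)$ be the least $l$ with $a_{k,l}>2^{-i}$, or $\infty$ if there is none.
Sorting the terms of $t_k$ by the dyadic size of $a_{k,l}$, we get
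$$
  t_k\leq C\sum_{i\geq0}2^{-i/p}\,2^{-l(k,i)/2}.
$$
Since $r\geq2d$, Lemma~\ref{lem:volume} with $a=2^{-i}$ gives
$$
  \sum_{k=0}^N2^{-r\,l(k,i)/2}\leq\sum_{k=0}^N2^{-d\,l(k,i)}\leq C\,4^i\,(i+\log(2+M))^3 .
$$
By Minkowski's inequality and $r>2p$,
\begin{equation}
\label{equ:boot}
  \|(b_{k,p})_k\|_{r,N}\leq C+C\sum_{i\geq0}2^{-i/p+2i/r}(i+\log(2+M))^{3/r}\leq C\log^{3/r}(2+M).
\end{equation}
The choice $p=1$, $r=2d$ is admissible, because $d\geq2$.
Taking the supremum over kernels and markings, we get $M\leq C\log^{3/(2d)}(2+M)$.
As $M$ is finite, it is bounded independently of $N$. Now let $N\to\infty$ in~\eqref{equ:boot}.
\end{proof}

This improves~\eqref{equ:iske} in $L^p$ for every dense sequence of sampling points.

\begin{corollary}
\label{cor:small}
Let $K$ be any Lipschitz kernel, let $h_n\to0$, and let $p,r$ be as in Proposition~\ref{pro:sum}.
If the indices $m_k$ satisfy $h_{m_k}\leq2^{-k-1}$, then $(2^{k/2}e_{m_k,p})_k\in\ell^r$. In particular,
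$$
  e_{n,p}=o\big(h_n^{1/2}\big)\qquad\mbox{for every }p<\infty .
$$
\end{corollary}

\begin{proof}
We may assume that $K$ is normalized.
Each $Q\in\cD_k$ contains a point of $X_{m_k}$, which we take as $z_Q$.
Then $I_ku=0$ whenever $u$ vanishes on $X_{m_k}$, and so $2^{k/2}e_{m_k,p}\leq b_{k,p}$.
For the last claim take $m_k$ minimal, and note that $e_{n,p}\leq e_{m_k,p}$ if $2^{-k-2}<h_n\leq2^{-k-1}$.
\end{proof}

%==========================================================
\section{Characterization of the Lower Bounds}
\label{sec:exact}
%==========================================================
It remains to transfer upper bounds from the worst case to single targets.

\begin{lemma}
\label{lem:single}
Let $h_n\to0$, $2\leq r\leq\infty$ and $1/q=1/2+1/r$.
If an $\alpha$-H\"older kernel $K$ satisfies $(2^{k\alpha/2}e_{n_k,p})_k\in\ell^r$, then $(2^{k\alpha/2}\|f-s_{n_k}\|_p)_k\in\ell^q$ for all $f\in\cH_K$.
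\end{lemma}

\begin{proof}
As $X$ is dense and the functions in $\cH_K$ are continuous, Feature~2 gives $s_n\to f$ in $\cH_K$ (cf.~\cite{Iske}).
The differences $s_{n_{j+1}}-s_{n_j}$ are orthogonal, so their norms $\lambda_j$ are square summable.
The $j$-th difference vanishes on $X_{n_j}$. Hence
$$
  2^{k\alpha/2}\|f-s_{n_k}\|_p\leq\sum_{j\geq k}2^{-(j-k)\alpha/2}\cdot2^{j\alpha/2}e_{n_j,p}\cdot\lambda_j ,
$$
and the claim follows from the inequalities of H\"older and Young.
\end{proof}

We can now prove our main result.

\begin{theorem}
\label{thm:lip}
Let $X$ be well distributed, $\alpha=1$ and $1\leq p<d$. Then $\eps$ is
\begin{itemize}
\item[(a)] a worst case lower bound, iff \ $\sum_n\eps_n^{2d}<\infty$;
\item[(b)] an individual lower bound, iff \ $\sum_n(\eps_n^2/n)^{d/(d+1)}<\infty$.
\end{itemize}
The same holds with the quadrature error $|\int_\Omega(f-s_n)\,dx|$ in place of $\|f-s_n\|_p$.
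\end{theorem}

\begin{proof}
By~\eqref{equ:cond}, the two conditions say $\hat\eps\in\ell^{2d}$ and $\hat\eps\in\ell^q$, where $1/q=1/2+1/(2d)$.
They are sufficient by case~(a) of Propositions~\ref{pro:kernels} and~\ref{pro:targets}, even for the smaller quadrature error.
Conversely, there is $k_0$ with $h_{n_{k+k_0}}\leq2^{-k-1}$ for all $k$.
Since $2d>2p$, Corollary~\ref{cor:small} gives $(2^{k/2}e_{n_k,p})_k\in\ell^{2d}$ for every Lipschitz kernel.
This proves necessity in~(a) and, by Lemma~\ref{lem:single}, in~(b).
\end{proof}

For comparison we record the cases where~\eqref{equ:iske} is sharp in the worst case.
Part~(a) of the next theorem is classical for $p=\infty$, and it agrees with the exponents in~\cite{GW}.

\begin{theorem}
\label{thm:hol}
Let $X$ be well distributed. Suppose that $\alpha<1$ and $1\leq p\leq\infty$, or that $\alpha=1$, $p=\infty$ and $X$ is separated. Then $\eps$ is
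\begin{itemize}
\item[(a)] a worst case lower bound, iff \ $\eps_n=\cO(n^{-\alpha/(2d)})$;
\item[(b)] an individual lower bound, iff \ $\sum_nn^{\alpha/d-1}\eps_n^2<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The conditions say $\hat\eps\in\ell^\infty$ and $\hat\eps\in\ell^2$.
They are sufficient by cases~(b) and~(c) of Propositions~\ref{pro:kernels} and~\ref{pro:targets}.
They are necessary by the bound $e_{n,p}\leq\sqrt{2L}\,h_n^{\alpha/2}$ from Feature~1, and by Lemma~\ref{lem:single} with $r=\infty$.
\end{proof}

Finally, we evaluate the criteria on the logarithmic scale.

\begin{corollary}
\label{cor:log}
For $\theta\geq0$, the sequence $\eps_n=n^{-\alpha/(2d)}\log^{-\theta}(n+1)$ is a lower bound exactly in the following cases.
\begin{center}
\begin{tabular}{l|c|c}
 & worst case & individual\\ \hline
setting of Theorem~\ref{thm:lip} & $\theta>1/(2d)$ & $\theta>1/2+1/(2d)$\\
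setting of Theorem~\ref{thm:hol} & $\theta\geq0$ & $\theta>1/2$
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
\label{rem:pd}
For $\alpha=1$ and $p=d$, which includes $L^2$ on the square, the conditions of Theorem~\ref{thm:lip} are still sufficient,
and Corollary~\ref{cor:small} and Lemma~\ref{lem:single} apply with every $r>2d$.
So the two thresholds in the first row of the table are unchanged. Only the threshold values themselves are left undecided.
\end{remark}

%==========================================================
\section{Conclusion and Future Work}
%==========================================================
The rate $\alpha/2$ of~\cite{Iske} is optimal in every $L^p$ norm when $\alpha<1$.
For Lipschitz kernels it can always be improved in $L^p$, $p<\infty$.
The guaranteed gain is of logarithmic size, and for $p<d$ it is described exactly by the two series in Theorem~\ref{thm:lip}.

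\medskip
We have not found the exact criterion for Lipschitz kernels when $d\leq p<\infty$.
There, $\hat\eps\in\ell^{2d}$ is sufficient for a worst case lower bound, and $\hat\eps\in\ell^r$ for all $r>2p$ is necessary.
Moreover, the kernels~\eqref{equ:kernel} are not translation invariant.
Do translation invariant Lipschitz kernels obey a stronger summability law than~\eqref{equ:main}?

\end{document}
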